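# On locally supported optimal bases for the Laplacian on a cube and for rough planar media

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading singular functions of an elliptic solution operator minimize both the worst-case error and the Bayesian posterior variance, but they spread over the whole domain. Must an optimal basis be global? We study the Dirichlet problem on the unit cube with $L^2$ sources. For the Laplacian, in every dimension $d$ and for every $n$, we construct at most $n$ functions with supports of diameter $O(n^{-1/d}\log 2n)$ whose span attains the Kolmogorov $n$-width exactly. Their condition number is polynomial in $n$. For symmetric, uniformly elliptic $L^\infty$ media in the plane, exact optimality holds with an extra factor $\log(2/g)$ in the diameter, provided the $n$th relative spectral gap $g$ is positive. We also prove a lower bound for the Laplacian with $d\ge2$. A basis with supports of diameter $Rn^{-1/d}$, $R\ge1$, and condition number $\kappa$ misses the width by a relative amount of at least $c(\kappa R)^{-4}-n^{-1/d}$. Polynomial growth of the condition number is therefore unavoidable at our support size.

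## 1. Introduction

How much accuracy is lost when basis functions are required to have small supports?

Without that requirement, the best basis is known. Chen, Ding, Li and Wright [1] compare the Kolmogorov $n$-width with the posterior variance of Bayesian homogenization [2], and show that the singular value decomposition (SVD) of the solution operator optimizes both. For the Bayesian criterion there is essentially no other choice. The Kolmogorov criterion, however, has many minimizers [3]. Floater, Manni, Sande and Speleers [4] classify them for matrices and suggest searching among them for useful structure.

In one dimension, that search produces local bases. Melkman and Micchelli [5] proved that certain spline spaces attain the width exactly; see [6, 7] for later developments. In higher dimensions, localized orthogonal decomposition [8], gamblets [9] and sparse operator compression [10] use supports of diameter $O(n^{-1/d}\log n)$ and reach the width up to a constant factor. Work on super-localization [11] aims to shrink these supports further. To our knowledge, no exactly optimal local basis has been found for the Laplacian with $d\ge2$.

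Two questions remain.

- Existence: *Can a local basis attain the width in several dimensions?*
- Stability: *Can such a basis be well conditioned, as B-splines are?*

For the Laplacian on a cube, the answers are yes and no. Supports of the size used in [8, 9, 10] suffice to reduce the constant factor to exactly one. For $d\ge2$, the smallest condition number of such a basis is $n^{\Theta(1)}$. The existence result extends to rough media on the square, with a logarithmic dependence on the spectral gap. The two criteria of [1] thus behave very differently under a support constraint, since every Bayes-optimal test function for the Laplacian has full support.

Several ingredients are borrowed. The construction uses nested dissection [12], additivity of inertia under Schur complements [13], and the systolic layout of a matrix product [14]. Its auxiliary variables resemble the virtual modes of Gaussian tensor networks [15], and its limiting step resembles border-rank constructions. The lower bound uses the familiar estimate for the intersection of two annuli [16]. It is guided by the physical principle that a curved Fermi surface has little overlap with its translates.

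Section 2 states the results. Section 3 gives the construction, and Section 4 proves the lower bound. Appendix A estimates the condition number of the constructed basis.

## 2. Optimality under a support constraint

On $\Omega=(0,1)^d$, consider
$$
\mathcal Lu=-\nabla\cdot(A\nabla u)=f,\qquad u|_{\partial\Omega}=0 .
$$

**Assumption 2.1.** The matrix $A(x)$ is measurable and symmetric, with $I\le A\le\Lambda I$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $a(u,v)=\int A\nabla u\cdot\nabla v$, and $\|u\|_a^2=a(u,u)$. The eigenvalues of $\mathcal L$ are $\mu_1\le\mu_2\le\cdots$, and $\mu_j\asymp j^{2/d}$ by the min–max principle. The solution operator $\mathcal S=\mathcal L^{-1}$ has singular values $\lambda_j=1/\mu_j$ on $L^2$. Constants $c,C>0$ depend only on $d$ and $\Lambda$.

### 2.1. The two criteria

Let $P_V$ be the $L^2$-orthogonal projection onto $V$. The worst-case error of $V$ is
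$$
\mathcal K(V)=\|(I-P_V)\mathcal S\| .
$$
Its minimum over $\dim V\le n$ is the Kolmogorov width $\lambda_{n+1}$. In the energy norm, the width is $\lambda_{n+1}^{1/2}$.

For the Bayesian criterion, let $d\le3$, let $f$ be white noise, and observe $(m_i,u)$ for $i\le n$. With $V=\operatorname{span}\{\mathcal Sm_i\}$, the posterior variance is $\operatorname{Tr}\,\mathcal S(I-P_V)\mathcal S$. Its minimizers are spanned by $n$ leading eigenfunctions; compare [1, Section 2.3]. When $A=I$, the optimal $m_i$ are trigonometric polynomials, so none vanishes on an open set.

A basis $\{\phi_i\}$ of at most $n$ functions has *overlap* $R\ge1$ if each support has diameter at most $Rn^{-1/d}$. Its *condition number* $\kappa$ is the ratio of the largest to the smallest value of $\|\sum t_i\phi_i\|$ over $|t|=1$.

### 2.2. Main results

**Theorem 2.2.** *Let Assumption 2.1 hold, let $n\ge1$, and consider either of two cases.*

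*(a) $A=I$, $d\ge1$, and $R=C\log(2n)$.*

*(b) $d=2$, $g:=1-\mu_n/\mu_{n+1}>0$, and $R=C\log(2n)\log(2/g)$.*

*There is a space $V\subset D(\mathcal L)$ of dimension at most $n$, with a basis of overlap $R$, such that the Galerkin approximation $u_V\in V$ of $u=\mathcal Sf$ satisfies*
$$
\|u-u_V\|_a\le\lambda_{n+1}^{1/2}\|f\|,\qquad \|u-u_V\|\le\lambda_{n+1}\|f\|\qquad\text{for all }f\in L^2. \tag{2.1}
$$
*In case (a), the basis can be chosen with $\kappa\le(2n)^C$.*

Both widths are attained. The test functions $m_i=\mathcal L\phi_i$ are also local, and the observations $(m_i,u)=a(\phi_i,u)$ determine $u_V$.

**Theorem 2.3.** *Let $A=I$ and $d\ge2$. If $\dim V\le n$ and $V$ has a basis with overlap $R$ and condition number $\kappa$, then*
$$
\frac{\mathcal K(V)}{\lambda_{n+1}}\ \ge\ 1+\frac{c}{(\kappa R)^4}-n^{-1/d}.
$$

An exactly optimal basis must therefore have $\kappa R\ge cn^{1/(4d)}$. No sequence of bases with bounded $\kappa$ and $R$ is even asymptotically optimal. For $d=1$, by contrast, the hat functions on a uniform mesh are optimal with $R=2$ and $\kappa\le\sqrt3$.

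We do not know whether the logarithm in Theorem 2.2(a) can be removed for ill-conditioned bases, and we do not claim that the exponent $4$ is sharp. The construction uses global information and is meant as an existence result.

## 3. Construction of local optimal bases

Set $\mu=\mu_{n+1}$, $h=\mu^{-1/2}\asymp n^{-1/d}$, and
$$
b_\nu(u,v)=a(u,v)-\nu(u,v).
$$
In case (a), replace $n$ by the number of eigenvalues below $\mu$. This number is positive and comparable to $n$, and $\mu$ is unchanged. The eigenvalues are integer multiples of $\pi^2$, so now $g=1-\mu_n/\mu\ge\pi^2/\mu$.

Let $\rho=2^{-J}$ be the smallest power of two that is at least
$$
C_0h\log(2n)\ \text{ in case (a)},\qquad C_0h\log(2n)\log(2/g)\ \text{ in case (b)}.
$$
Here $C_0$ is large, and the constants in the lemmas of this section do not depend on it. If $\rho>1/2$, the first $n$ eigenfunctions prove the theorem. Otherwise $1\le J\le C\log(2n)$, and we divide $\Omega$ into cubes of side $\rho$, called *cells*.

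The plan is to find an $n$-dimensional space on which $b_\mu$ is negative definite, and then perturb it into one with a local basis.

### 3.1. From negative subspaces to optimal spaces

Define
$$
\sigma(s)=\Big(\frac{\sin\sqrt s}{\sqrt s}\Big)^2,\qquad
F=\sigma(h^2\mathcal L)=\frac1h\int_0^{2h}\Big(1-\frac t{2h}\Big)\cos(t\sqrt{\mathcal L})\,dt .
$$
Under Assumption 2.1, $\cos(t\sqrt{\mathcal L})$ enlarges supports by a distance of at most $\sqrt\Lambda|t|$. This is finite propagation speed; see [17]. Hence $F$ enlarges supports by at most $Ch$. Also $\sigma(s)\le\min(1,1/s)$, and $\sigma>1/2$ on $[0,1]$.

**Lemma 3.1.** *Suppose $b_\mu$ is negative definite on an $n$-dimensional space $N\subset H_0^1$. For $k=\lceil C\log(2n)\rceil$, the space $V=(\mathcal L-\mu)F^kN$ lies in $D(\mathcal L)$ and satisfies (2.1).*

*Proof.* The product formula for the sine gives $(\log\sigma)'\le-1/3$ on $[0,\pi^2)$. Together with $\sigma(s)\le1/s$, this yields
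$$
\frac{\sigma(s)}{\sigma(1)}\ge e^{(1-s)/3}\quad(s\le1),\qquad
\frac{\sigma(s)}{\sigma(1)}\le s^{-1/3}\quad(s\ge1).
$$
Let $s_0=\min(1/2,\mu_1/\mu)$ and take $k\ge6\log(1/s_0)$, so that $k>3$. The function $s^2(\sigma(s)/\sigma(1))^{2k}$ is at most $1$ for $s\ge1$. It is at least $1$ on $[s_0,1]$, because $\log s+k(1-s)/3$ is concave and nonnegative at both endpoints. Expanding in eigenfunctions gives
$$
b_\mu(\mathcal LF^kv,\mathcal LF^kv)\le\mu^2\sigma(1)^{2k}\,b_\mu(v,v). \tag{3.1}
$$
Thus $b_\mu$ is negative definite on the $n$-dimensional space $\mathcal LF^kN$. Note that $F^kN\subset D(\mathcal L^3)$.

The Galerkin error $e=u-u_V$ satisfies
$$
b_\mu(\mathcal LF^kv,e)=a((\mathcal L-\mu)F^kv,e)=0\qquad(v\in N).
$$
If $b_\mu(e,e)<0$, then $b_\mu$ is negative definite in dimension $n+1$, contrary to the min–max principle. Therefore
$$
\mu\|e\|^2\le a(e,e)=(f,e)\le\|f\|\,\|e\|,
$$
which gives (2.1). ∎

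### 3.2. A Galerkin space with small interfaces

Given a space $X$ with a fixed basis and a union of cells $T$, let $X_T$ be the span of the basis functions that vanish outside $T$. A basis function is *shared* if it is nonzero on more than one cell. The *index* of a form is the largest dimension of a subspace on which it is negative definite.

Put $m=\lceil e^2\rho/h\rceil$ in case (a), and $m=(\rho/h)\log(2/g)$ in case (b).

**Lemma 3.2.** *There is a finite-dimensional space $X\subset H_0^1$ with a basis satisfying the following.*

1. *Each support has diameter at most $C\rho$, and at most $Cm^{d-1}$ shared functions are nonzero on any one cell.*
2. *For $(1-g/4)\mu\le\nu\le\mu$, the index of $b_\nu$ is $n$ on $X$, and at least $c(\rho/h)^d$ on $X_Q$ for each cell $Q$.*

*Proof.* Write $\|u\|_*^2=a(u,u)+\mu\|u\|^2$. Suppose that $u\neq0$ and
$$
a(u,u)\le(1-g/2)\mu\|u\|^2,\qquad \|u-\tilde u\|_*\le\frac g{16}\mu^{1/2}\|u\|. \tag{3.2}
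$$
Then $b_\nu(\tilde u,\tilde u)\le(-g/4+3g/16)\mu\|u\|^2<0$. A linear map $u\mapsto\tilde u$ satisfying (3.2) thus gives a lower bound on the index. The index never exceeds $n$.

*Case (a).* In one variable, take the continuous piecewise polynomials of degree $m$ on the mesh of size $\rho$ that vanish at $0$ and $1$. As a basis, use the hat functions and, on each interval, the primitives of the Legendre polynomials of degrees $1,\dots,m-1$ that vanish at its endpoints. Let $X$ and its basis be the $d$-fold tensor products. Assertion 1 follows.

Let $\mathcal Iu$ agree with $u$ at the nodes, with $(\mathcal Iu)'$ the piecewise $L^2$ projection of $u'$ onto degree $m-1$. For a sine polynomial with frequencies at most $1/h$, Taylor's formula gives
$$
\|(u-\mathcal Iu)'\|\le\frac{\rho^m}{m!}\|u^{(m+1)}\|\le h^{-1}e^{-m}\|u\|,
\qquad \|u-\mathcal Iu\|\le me^{-m}\|u\|.
$$
Taking tensor products, $\|u-\mathcal I^{\otimes d}u\|_*\le Cme^{-m}\mu^{1/2}\|u\|$. For large $C_0$, this proves (3.2) on the span of the first $n$ eigenfunctions. The same argument applies on a cell $Q$ to its Dirichlet modes with eigenvalue at most $\mu/2$. There are at least $c(\rho/h)^d$ of these.

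*Case (b).* Take a uniform mesh of squares $K$ with side between $h/4$ and $h/2$. Let $\Pi$ be the spectral projection of $\mathcal L$ onto $[0,4\mu]$. By Poincaré's inequality, averaging over the squares keeps at least half the norm of each function in the range of $\Pi$. By duality, $\Pi$ maps the piecewise constants onto that range, with a linear right inverse of norm at most $2$.

Let $j=\lceil\log_2(80/g)\rceil$. For $u$ in the span of the first $n$ eigenfunctions, we obtain a piecewise constant $p$ with $\Pi p=F^{-j}u$ and $\|p\|\le2^{j+1}\|u\|$. Then
$$
\|F^jp-u\|_*^2=\|F^j(I-\Pi)p\|_*^2
\le\mu\sup_{s\ge4}(1+s)s^{-2j}\,\|p\|^2\le20\mu\,4^{-j}\|u\|^2 .
$$
This is (3.2).

In each cell, also place $c(\rho/h)^2$ disjointly supported bumps of width $Ch$ with Rayleigh quotient at most $\mu/2$. Let $X$ be spanned by these bumps and the functions $F^j1_K$. Choose a basis from this family that contains all the bumps. The support of $F^j1_K$ has diameter at most $Cjh\le\rho$, and this function can be shared only if $K$ is within $Cjh$ of a cell boundary. Both assertions follow. ∎

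### 3.3. Nested dissection

Bisect $\Omega$ repeatedly, always halving a longest side, until the cells are reached. Call each bisected set $T$ a *box*, with halves $T'$ and $T''$. Every cell lies in $dJ$ boxes.

Choose $\nu\in[(1-g/4)\mu,\mu]$ so that $b=b_\nu$ is nondegenerate on every $X_T$ and $X_Q$. Only finitely many values are excluded. Define
$$
Y_T=\{u\in X_T:\ b(u,w)=0\text{ for all }w\in X_{T'}\oplus X_{T''}\}.
$$
This gives a $b$-orthogonal decomposition
$$
X=\bigoplus_QX_Q\ \oplus\ \bigoplus_TY_T .
$$
Choose maximal negative definite subspaces $D_Q\subset X_Q$ and $N_T\subset Y_T$. By Sylvester's law of inertia,
$$
N_*=\bigoplus_QD_Q\ \oplus\ \bigoplus_TN_T \tag{3.3}
$$
is negative definite and has dimension $n$. The spaces $D_Q$ are local, but the spaces $N_T$ are not.

We make a particular choice of $N_T$. Relabel the coordinates so that $T$ is bisected in the direction $x_1$. Number its cells by $(k_1,k')$, where $k'=(k_2,\dots,k_d)$ and $1\le k_j\le s_j\le s_1$. A *row* is the set of cells with a fixed $k'$.

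For $u\in X_T$, let $\mathbf c(u)$ list the coefficients of the basis functions that belong to neither $X_{T'}$ nor $X_{T''}$. By nondegeneracy, $\mathbf c$ is a system of coordinates on $Y_T$.

**Lemma 3.3.** *The list $\mathbf c$ can be indexed by a product $I_2\times\dots\times I_d$, with each $I_j$ split into $s_j$ blocks of size at most $Cm$, so that each basis function in block $k'$ is nonzero on some cell of row $k'$. Moreover, we can take*
$$
N_T=\{u\in Y_T:\ [(U_2\otimes\dots\otimes U_d)\mathbf c(u)]_\alpha=0\text{ for all }\alpha\in\mathcal P\} \tag{3.4}
$$
*for some invertible matrices $U_j$ and some index set $\mathcal P$.*

*Proof.* In case (b), each relevant basis function is shared and is nonzero on a cell next to the bisecting line. Assign it to one such cell. Let $U_2$ convert $\mathbf c(u)$ into coordinates in a $b$-orthogonal basis $\{y_\alpha\}$ of $Y_T$.

In case (a), the relevant functions are products of the midpoint hat in $x_1$ with arbitrary basis functions in $x_2,\dots,x_d$. This gives the indexing. For $j\ge2$, let $U_j$ convert to the orthonormal Galerkin eigenbasis of $-\partial_j^2$ on the $j$th side of $T$. The form $b$ and the space $X_{T'}\oplus X_{T''}$ both split along the products $e_\alpha(x')$ of these eigenfunctions. Hence $Y_T$ has a $b$-orthogonal basis $y_\alpha=\zeta_\alpha(x_1)e_\alpha(x')$, with $\zeta_\alpha=1$ at the midpoint.

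In both cases, take $\mathcal P=\{\alpha:b(y_\alpha,y_\alpha)>0\}$. ∎

### 3.4. Describing a global space by local equations

A *circuit* for a space $U$ consists of finitely many real variables $z_i$ and homogeneous linear equations, subject to three rules.

- Each variable belongs to a cell and carries a function $\psi_i\in X$, possibly zero, supported within $C\rho$ of that cell.
- Each equation belongs to a cell and involves only variables of cells within $C\rho$ of it.
- The map $\Psi z=\sum z_i\psi_i$ is a bijection from the solution space onto $U$.

An equation is *internal* if all its variables belong to one cell. Otherwise it is a *link*.

**Lemma 3.4.** *The space $N_T$ has a circuit on the cells of $T$ with at most $Cm^{d-1}$ links per cell.*

*Proof.* For each basis function $w$ of $X_T$, place a copy of its coefficient in every cell on which $w$ is nonzero. One copy carries $w$. The others carry zero and are required to equal the first.

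Next impose $b(u,w)=0$ for the basis functions $w$ of $X_{T'}$ and $X_{T''}$. Write each such equation as a sum of integrals over cells, using the copies held there. It is internal unless $w$ is shared. So far the solutions correspond exactly to $Y_T$, and there are at most $Cm^{d-1}$ links per cell.

It remains to impose (3.4). Call an array $\mathbf c$ *available* if every cell in row $k'$ holds a copy of the block $\mathbf c[k']$. Copying between neighboring cells along each row makes $\mathbf c(u)$ available.

Suppose that $\mathbf c$ is available, and let $\tilde{\mathbf c}$ result from applying $U_j$ to its $j$th index. Write $U_j[k,l]$ for the blocks of $U_j$. In each cell $(k_1,k')$ with $k_1\le s_j$, introduce a block of variables
$$
\mathbf p(k_1,k')=\mathbf p(k_1,k'-\mathbf e_j)+U_j[k_1,k_j]\,\mathbf c[k'] .
$$
Here $k'-\mathbf e_j$ lowers $k_j$ by one, and $\mathbf p=0$ when $k_j=0$. At $k_j=s_j$, this partial sum is the block of $\tilde{\mathbf c}$ whose $j$th block index is $k_1$. Copy it back in the direction $x_j$ to the cell with $k_j=k_1$, and from there along its row. Now $\tilde{\mathbf c}$ is available, at a cost of $Cm^{d-1}$ further links per cell.

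Each new variable is defined by exactly one new equation, so the solutions still correspond exactly to $Y_T$. After $d-1$ rounds, the conditions in (3.4) can be imposed as internal equations. ∎

The next lemma is the central step. Local functions that already belong to the space can enforce the links, and the dimension does not increase.

**Lemma 3.5.** *Suppose $U$ has a circuit with at most $\dim D_Q$ links in each cell $Q$. Let $\{d_i\}$ be a union of bases of the spaces $D_Q$. There are $r_i\in X$ such that, for every $\tau\ne0$, the space*
$$
N_\tau=U+\operatorname{span}\{d_i+\tau r_i\}
$$
*is spanned by functions with supports of diameter at most $C\rho$.*

*Proof.* Let $Z_Q$ be the space of values of the variables of $Q$ that satisfy its internal equations, and put $Z=\bigoplus Z_Q$. Regard the links as functionals on $Z$, and keep a maximal independent subset $\beta_1,\dots,\beta_l$. Number the $d_i$ so that, for $i\le l$, the function $d_i$ lies in the cell of $\beta_i$. Define
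$$
\Phi_\tau z=\sum_{i\le l}\beta_i(z)\,d_i+\tau\Psi z .
$$
For $z\in Z_Q$, this function is supported within $C\rho$ of $Q$. Hence $\Phi_\tau Z+\operatorname{span}\{d_i:i>l\}$ is spanned by local functions.

Choose $z^{(i)}\in Z$ with $\beta_k(z^{(i)})=\delta_{ki}$. These vectors and the solution space of the circuit together span $Z$. The map $\Phi_\tau$ sends the solution space onto $U$, and sends $z^{(i)}$ to $d_i+\tau\Psi z^{(i)}$. Take $r_i=\Psi z^{(i)}$ for $i\le l$, and $r_i=0$ otherwise. ∎

### 3.5. Proof of Theorem 2.2

The disjoint union of the circuits in Lemma 3.4 is a circuit for $U=\bigoplus_TN_T$. It has at most $CJm^{d-1}$ links per cell. For large $C_0$, our choice of $\rho$ gives, in both cases,
$$
CJm^{d-1}\le c(\rho/h)^d\le\dim D_Q .
$$
Lemma 3.5 therefore applies.

As $\tau\to0$, a fixed basis of $U$ together with the functions $d_i+\tau r_i$ converges to a basis of $N_*$. So for small $\tau\ne0$, the space $N_\tau$ has dimension $n$ and $b_\mu\le b$ is negative definite on it.

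Apply Lemma 3.1 to $N_\tau$. The operator $(\mathcal L-\mu)F^k$ enlarges supports by at most $Ch\log(2n)$, so $V$ has a basis with the stated overlap. The bound on $\kappa$ is proved in Appendix A. ∎

## 4. A lower bound for stable local bases

We prove a stronger statement that does not mention a basis. Define the localization length
$$
\varrho(V)=\max_{|e|=1}\big\|[\,e\cdot x,\ P_V]\big\| ,
$$
where $e\cdot x$ acts by multiplication.

**Proposition 4.1.** *Let $A=I$, $d\ge2$, $\dim V\le n$ and $0\le\delta\le1$. Suppose that*
$$
\|u-P_Vu\|^2\le(1+\delta)\lambda_{n+1}\|\nabla u\|^2\qquad(u\in H_0^1). \tag{4.1}
$$
*Then $\delta+n^{-1/d}\ge c\,(1+n^{1/d}\varrho(V))^{-4}$.*

The idea is as follows. Near the cutoff frequency, functions almost orthogonal to $V$ must have almost zero mean momentum, since otherwise a small modulation would violate (4.1). Locality produces many such functions. The curvature of the sphere prevents all their momenta from cancelling.

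*Proof.* **Step 1: a momentum inequality.** Rescale $\Omega$ to $(0,\ell)^d$, where $\ell^2=\mu_{n+1}/(1+\delta)$. Then $\ell\asymp n^{1/d}$, and the $(n+1)$st eigenvalue becomes $1+\delta$. Put $r=1+\ell\varrho(V)$, with $\varrho(V)$ taken before rescaling. For the rescaled projection $P$, complex-valued $u\in H_0^1$ and $q\in\mathbb R^d$,
$$
\|u\|^2\le\|\nabla u\|^2+\|Pu\|^2,\qquad
\|Pe^{iq\cdot x}u\|\le\|Pu\|+r|q|\,\|u\|. \tag{4.2}
$$

The torus $(\mathbb R/2\ell\mathbb Z)^d$ consists of $2^d$ reflected copies of the cube. Let $P$ act on each copy separately. We use orthonormal Fourier coefficients, with frequencies $\xi\in(\pi/\ell)\mathbb Z^d$.

Let $w$ be a trigonometric polynomial that vanishes on the boundary of every copy. Apply (4.2) on each copy to $e^{\pm isx_j}w$, where $s>0$, and sum. Since $r\ge1$,
$$
2s\,|(-i\partial_jw,w)|\le\sum_\xi(|\xi|^2-1)|\hat w(\xi)|^2+3r^2s^2\|w\|^2+2\|Pw\|^2. \tag{4.3}
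$$

Let $\varepsilon>0$ be a small constant, fixed at the end. All other constants are independent of it. With $C_1$ large, set
$$
\eta=C_1(\delta+1/\ell),\qquad\theta=\varepsilon^2/r^2,\qquad M=\theta\ell^d .
$$
We assume $\eta\le\varepsilon^{18}r^{-4}$ and derive a contradiction. Since $\eta\ge C_1/\ell$, the lattice counts below are bounded by $C\ell^d$ times the volume of an $\eta$-neighborhood of the set being counted.

**Step 2: many functions near the sphere.** At least $n+c\eta\ell^d$ Dirichlet modes have $|\xi|\le1+\eta$. Their odd extensions therefore span a space containing a subspace $E\subset\ker P$ with $\dim E\asymp\eta\ell^d$.

For $u\in E$, (4.2) gives $\sum(|\xi|^2-1)|\hat u|^2\ge0$, and the positive terms sum to at most $3\eta\|u\|^2$. Hence
$$
\sum_\xi\omega(\xi)|\hat u(\xi)|^2\le7\|u\|^2,\qquad
\omega(\xi)=1+\frac{\big||\xi|-1\big|}{\eta}. \tag{4.4}
$$
Let $\chi$ be the Fourier projection onto the shell
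$$
\Sigma=\{\xi:\ \big||\xi|-1\big|\le\varepsilon^{-4}\eta\}.
$$
Then $\|(I-\chi)u\|^2\le7\varepsilon^4\|u\|^2$ on $E$.

**Step 3: modulations.** Let $\mathcal Q$ be the set of lattice frequencies with $|q|\le\theta$, so that $|\mathcal Q|\asymp(\theta\ell)^d$. Put $\gamma^2=\theta/(\eta|\mathcal Q|)$. For $y=(y_q)\in E^{\mathcal Q}$, define
$$
Wy=\gamma\sum_qe^{iq\cdot x}y_q,\qquad W_0y=\gamma\sum_qe^{iq\cdot x}\chi y_q .
$$
Summing over an orthonormal basis gives the Hilbert–Schmidt bounds
$$
\|W_0\|_{\rm HS}^2\ge cM,\qquad
\|W-W_0\|_{\rm HS}^2\le C\varepsilon^4M,\qquad
\|PW\|_{\rm HS}^2\le C\varepsilon^4r^{-2}M. \tag{4.5}
$$
The range of $W_0$ involves only frequencies with $\big||\xi|-1\big|\le2\theta$. There are at most $CM$ of these.

Any spherical shell of thickness $\eta$ contains at most $C(\eta/\theta)|\mathcal Q|$ points of $\mathcal Q$. Thus (4.4) and the Cauchy–Schwarz inequality give
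$$
\|W_0\|^2\le7\gamma^2\max_\xi\sum_{q\in\mathcal Q:\ \xi-q\in\Sigma}\frac1{\omega(\xi-q)}\le C\log(1/\varepsilon). \tag{4.6}
$$

**Step 4: the momentum is small.** By (4.5), there is a subspace of $E^{\mathcal Q}$ of codimension at most $C\varepsilon^2M$ whose unit vectors satisfy
$$
\|(W-W_0)y\|\le\varepsilon,\qquad\|PWy\|\le\varepsilon/r .
$$
The function $w=Wy$ vanishes on the boundary of every copy, and its frequencies satisfy $|\xi|\le1+2\theta$. Taking $s=\varepsilon/r^2$ in (4.3) gives
$$
|(-i\partial_jw,w)|\le\varepsilon(4\|w\|^2+1).
$$

Consider the Hermitian operator $H_j=W_0^*(-i\partial_j)W_0$. By the last two displays and (4.6), its quadratic form is at most $C\varepsilon\log(1/\varepsilon)$ in absolute value on those unit vectors. By the min–max principle, all but $C\varepsilon^2M$ of its eigenvalues obey the same bound. Its rank is at most $CM$, and its norm is at most $C\log(1/\varepsilon)$. Therefore
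$$
\sum_{j=1}^d\|H_j\|_{\rm HS}^2\le C\varepsilon^2\log^2(1/\varepsilon)\,M. \tag{4.7}
$$

**Step 5: the momentum is large.** Let $G=W_0W_0^*$ and $B=\chi P_E\chi$. Their Fourier matrices satisfy
$$
G(\xi,\xi')=\gamma^2\sum_{q\in\mathcal Q}B(\xi-q,\xi'-q),
\qquad
\sum_j\|H_j\|_{\rm HS}^2=\sum_{\xi,\xi'}|G(\xi,\xi')|^2\,\xi\cdot\xi'. \tag{4.8}
$$
We have $\operatorname{Tr}G\ge cM$, and at most $CM$ diagonal entries are nonzero. The diagonal terms therefore contribute at least $cM$ to the last sum.

A negative term has $\xi\cdot\xi'<0$, and hence $|\xi-\xi'|\ge1$. For such a pair, we count the $q\in\mathcal Q$ with both $\xi-q$ and $\xi'-q$ in $\Sigma$. Put $t=\varepsilon^{-4}\eta$.

Subtracting $|\xi-q|^2$ from $|\xi'-q|^2$ confines the coordinate of $q$ along the line through $\xi$ and $\xi'$ to an interval of length $Ct$. With that coordinate fixed, the distance from $q$ to the line lies in an interval of length $C\sqrt t$. Since $d\ge2$, the admissible part of the ball $|q|\le\theta$ has volume at most $Ct^{3/2}\theta^{d-2}$, and so does its $\eta$-neighborhood. The count is thus at most $C|\mathcal Q|t^{3/2}\theta^{-2}$.

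By Cauchy–Schwarz and $\|B\|_{\rm HS}^2\le\dim E$,
$$
\sum_{\xi\cdot\xi'<0}|G(\xi,\xi')|^2
\le C\gamma^4|\mathcal Q|^2\,t^{3/2}\theta^{-2}\,\eta\ell^d
=C\varepsilon^{-6}\frac{\sqrt\eta}{\theta}M\le C\varepsilon M .
$$
The last sum in (4.8) is therefore at least $(c-C\varepsilon)M$. For small $\varepsilon$ this contradicts (4.7). We conclude that $\eta>\varepsilon^{18}r^{-4}$. ∎

*Proof of Theorem 2.3.* Write $\mathcal K(V)=(1+\delta)\lambda_{n+1}$. We may assume $\delta\le1$. Then (4.1) holds, because
$$
\|(I-P_V)\mathcal S^{1/2}\|^2=\|(I-P_V)\mathcal S(I-P_V)\|\le\mathcal K(V).
$$
Let $\mathsf Tt=\sum t_i\phi_i$. Fix a unit vector $e$, choose points $x_i\in\operatorname{supp}\phi_i$, and put $\mathsf X=\operatorname{diag}(e\cdot x_i)$. The operator function
$$
s\mapsto \exp(is\,e\cdot x)\,\mathsf T\exp(-is\mathsf X)
$$
is entire of exponential type at most $Rn^{-1/d}$, and has norm $\|\mathsf T\|$ for real $s$. Bernstein's inequality for its derivative at zero gives
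$$
\|(e\cdot x)\mathsf T-\mathsf T\mathsf X\|\le Rn^{-1/d}\|\mathsf T\|.
$$
Since $(I-P_V)\mathsf T=0$, it follows that
$$
\|[e\cdot x,P_V]\|=\|(I-P_V)(e\cdot x)P_V\|\le\kappa Rn^{-1/d}.
$$
Proposition 4.1 completes the proof. ∎

## Appendix A. The condition number in Theorem 2.2(a)

Call a quantity *moderate* if it is at most $(2n)^C$. For vectors and matrices this refers to the norm.

By Legendre orthogonality and Markov's inequality, the coefficient, $L^2$ and $H^1$ norms on $X$ are equivalent up to moderate factors. In particular, the matrices $U_j^{\pm1}$ are moderate.

The interval allowed for $\nu$ has length at least $\pi^2/4$. The total number of Galerkin eigenvalues on all the spaces $X_T$ and $X_Q$ is moderate. We can therefore choose $\nu$ so that the matrix of $b$ on each of these spaces has a moderate inverse.

As a basis of $N_*$, use the normalized Galerkin eigenfunctions of each $X_Q$ with eigenvalue below $\nu$, together with the functions $y_\alpha$, $\alpha\notin\mathcal P$, of each box. These vectors are $b$-orthogonal and moderate. For $u\in X_T$,
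$$
b(y_\alpha,u)=b(y_\alpha,y_\alpha)\,[(U_2\otimes\dots\otimes U_d)\mathbf c(u)]_\alpha .
$$
The inverse bound on $X_T$ then shows that $|b(y_\alpha,y_\alpha)|^{-1}$ is moderate. The same holds for the cell eigenfunctions.

To the equations of Lemma 3.4, append functionals that read off the entries $\alpha\notin\mathcal P$ of the last array. The resulting system is square and moderate. Its inverse is also moderate. To see this, take a right-hand side of norm at most one.

1. The last array is moderate, and it differs from $(U_2\otimes\dots\otimes U_d)\mathbf c(u)$ by a moderate amount. Thus $\mathbf c(u)$ is moderate.
2. The inverse bounds on $X_{T'}$ and $X_{T''}$ then bound $u$.
3. The defining equations bound all remaining variables.

Consequently, the vectors $z^{(i)}$ in Lemma 3.5 can be chosen moderate and annihilated by the appended functionals. A value of $\tau$ with moderate reciprocal then preserves negative definiteness, with a margin whose reciprocal is moderate.

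Let $v_1,\dots,v_n$ consist of the unused $d_i$ and the images under $\Phi_\tau$ of orthonormal bases of the spaces $Z_Q$. The change of basis to $\{y_\alpha\}\cup\{d_i+\tau r_i\}$ is moderate, and so is its inverse. Hence, for $v=\sum t_iv_i$,
$$
\|v\|\le(2n)^C|t|,\qquad b_\mu(v,v)\le-(2n)^{-C}|t|^2 .
$$

Finally, put $\phi=(\mathcal L-\mu)F^kv$. Then $\|\phi\|\le\mu\|v\|$ and $\|\mathcal L^2F^kv\|\le\mu^2\|v\|$. The left side of (3.1) equals $(\phi,\mathcal L^2F^kv)$, so
$$
\|\phi\|\,\|v\|\ge4^{-k}|b_\mu(v,v)| .
$$
Since $4^k$ is moderate, $(2n)^{-C}|t|\le\|\phi\|\le(2n)^C|t|$. This proves the bound on $\kappa$. ∎

## References

1. S. Chen, Z. Ding, Q. Li and S. J. Wright, *On optimal bases for multiscale PDEs and Bayesian homogenization*, arXiv:2305.12303.
2. H. Owhadi, *Bayesian numerical homogenization*, Multiscale Model. Simul. 13 (2015).
3. L. A. Karlovitz, *Remarks on variational characterizations of eigenvalues and $n$-width problems*, J. Math. Anal. Appl. 53 (1976).
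4. M. S. Floater, C. Manni, E. Sande and H. Speleers, *Best low-rank approximations and Kolmogorov $n$-widths*, arXiv:2007.13196.
5. A. A. Melkman and C. A. Micchelli, *Spline spaces are optimal for $L^2$ $n$-width*, Illinois J. Math. 22 (1978).
6. M. S. Floater and E. Sande, *Optimal spline spaces for $L^2$ $n$-width problems with boundary conditions*, Constr. Approx. 50 (2019).
7. P. Yang and Z. Zhang, *How good are spline spaces for the Kolmogorov $n$-width of a Sobolev ball?*, arXiv:2611.10371.
8. A. Målqvist and D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp. 83 (2014).
9. H. Owhadi, *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games*, SIAM Rev. 59 (2017).
10. T. Y. Hou and P. Zhang, *Sparse operator compression of higher-order elliptic operators with rough coefficients*, arXiv:1708.02701.
11. M. Hauck, C. Ma and D. Peterseim, *Local approximation of $A$-harmonic functions and the super-localization conjecture*, arXiv:2610.25230.
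12. A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal. 10 (1973).
13. E. V. Haynsworth, *Determination of the inertia of a partitioned Hermitian matrix*, Linear Algebra Appl. 1 (1968).
14. H. T. Kung and C. E. Leiserson, *Systolic arrays (for VLSI)*, in Sparse Matrix Proceedings 1978, SIAM, 1979.
15. Q. Mortier, N. Schuch, F. Verstraete and J. Haegeman, *Tensor networks can resolve Fermi surfaces*, arXiv:2008.11176.
16. T. Wolff, *Recent work connected with the Kakeya problem*, in Prospects in Mathematics, AMS, 1999.
17. A. Sikora, *Riesz transform, Gaussian bounds and the method of wave equation*, Math. Z. 247 (2004).
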